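# Minimax K-means in the Hybrid Model: Polynomial Gains Start in Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hybrid model of differential privacy (DP), $t$ of $n$ users trust a curator and the others randomize their own data. Avent, Dubey and Korolova gave a hybrid $K$-means algorithm that, in experiments, keeps pace with the better of two non-hybrid baselines. We determine how much more is possible. We assume i.i.d. data in the unit ball of $\mathbb R^d$, fixed $d$ and $K\ge2$, and pure DP with $n^{-1/2}\le\epsilon\le1$ and $1/\epsilon\le t\le n/2$. We find the minimax excess cost of the hybrid model and of both baselines, each within a factor $O(\log^2n)$. For $d\le3$, no hybrid protocol beats both optimal baselines by more than this factor. For $d\ge4$, fixed $\epsilon$ and $t\ge n^{1/(d+1)}$, the hybrid rate is $t^{-1/2}(t/n)^{3/(2d)}$, compared with $t^{-1/2}$ for the curator alone and $n^{-2/(d+1)}$ for the local model. Up to logarithms, the largest gain is $n^{3/28}$, reached in dimensions six and seven. Our protocols are non-interactive, and our lower bounds allow arbitrary interaction.

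## 1 Introduction

Consider an analyst whose users disagree about trust. A few accept the trusted-curator model (TCM), and the rest insist on the local model (LM). She could discard the second group, or she could treat everyone locally. The hybrid model [2] lets her use both groups on their own terms, and its value is its gain over the better of those two choices.

Avent, Dubey and Korolova [1] studied this gain for scalar means. With Laplace noise and $\epsilon\le1$, their estimator improves on both baselines by a factor of at most $16/7$. They then used a hybrid mean estimator inside Lloyd's iteration for $K$-means, and observed on planar data that the result roughly matches the better baseline. It remained unknown whether any hybrid $K$-means algorithm can do substantially better than both. We show that the answer depends on the dimension.

**Contributions:** All results concern the worst-case excess cost under the assumptions of Section 2.2. In particular, $K$ and $d$ are fixed and both groups have the same distribution.

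- We give a non-interactive hybrid algorithm (Section 3). The LM users estimate the cost of the data rounded to a grid, and the curator estimates only the rounding error. That error has small variance at every near-optimal solution, with no margin or density assumption.
- We prove a lower bound for fully interactive protocols that matches our upper bounds within $O(\log^2n)$ (Section 4). It rests on a bounded distribution for which an open set of hyperplanes all give exactly optimal clusterings.
- We deduce that the gain over the *optimal* baselines is $O(\log^2n)$ for $d\le3$. For $d\ge4$, its largest value is $n^{3(d-3)/(2d(d+1))}$ up to logarithms (Section 5).

For example, take $d=7$, $\epsilon=1$ and $\sqrt n$ trusting users. Up to logarithms, both baselines have minimax excess cost $n^{-1/4}$, while the hybrid model has $n^{-5/14}$.

## 2 Preliminaries

We first describe the protocols, then the problem, and then earlier work.

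### 2.1 Differential Privacy Background

A mechanism is $\epsilon$-DP if replacing one user's data changes the probability of each event by a factor of at most $e^\epsilon$. Two standard mechanisms have this property. The Laplace mechanism [4] adds independent noise of scale $\Delta/\epsilon$ to each coordinate of a vector with $\ell_1$-sensitivity $\Delta$. The exponential mechanism [5] takes a score $S$ of sensitivity $\Delta$ on a finite set $\mathcal N$, and selects $C$ with probability proportional to $e^{\epsilon S(C)/(2\Delta)}$. Its choice is within $2\Delta\Lambda/\epsilon$ of the best score, except with probability $|\mathcal N|e^{-\Lambda}$.

In a *hybrid protocol*, the curator holds the data $x_T$ of the TCM group $T$. It exchanges messages with the LM group $L$ for any finite number of rounds and then produces an output. A user may speak many times. The transcript $\pi$ contains all messages, any public coins, and the output. Collecting each party's message probabilities, we write its density as
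$$q_0(\pi\mid x_T)\prod_{i\in L}q_i(\pi\mid x_i).$$
We require:

- **(P1)** $q_i(\pi\mid x)\le e^\epsilon q_i(\pi\mid x')$ for all $i\in L$ and all $\pi,x,x'$.
- **(P2)** For fixed LM data, the output is $\epsilon$-DP in the TCM data.

Our lower bounds need nothing about the privacy of the curator's intermediate messages, and our algorithms send none. A *TCM-Only* protocol ignores $L$. A *Full-LM* protocol treats all $n$ users as LM users.

### 2.2 Problem Setting

The $n$ users hold i.i.d. points from an unknown distribution $\mathcal D$ on the unit ball $\mathbb B\subset\mathbb R^d$, and $t$ of them belong to $T$. Throughout,
$$K\ge2,\qquad \epsilon\le1,\qquad N:=n\epsilon^2\ge1,\qquad 1/\epsilon\le t\le n/2.$$
The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $K$ and $d$. We write $\mathcal Df$ for the expectation of $f$ under $\mathcal D$.

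**Measuring Utility.** Centers $C=(\mu_1,\dots,\mu_K)$ have cost $W(C)=\mathbb E\min_k\|x-\mu_k\|^2$ and excess cost $\mathrm{ex}(C)=W(C)-\min W$. Projecting centers onto $\mathbb B$ cannot increase their cost, so we take outputs to lie in $\mathbb B^K$.

**Definition 2.1.** Let $\mathcal E_T$, $\mathcal E_F$ and $\mathcal E_H$ be the infimum of $\sup_{\mathcal D}\mathbb E\,\mathrm{ex}(\text{output})$ over TCM-Only, Full-LM and hybrid protocols, respectively. The gain of the hybrid model is
$$R=\min\{\mathcal E_T,\mathcal E_F\}/\mathcal E_H.$$

This is the relative improvement of [1], with every algorithm replaced by an optimal one. We will work with
$$g_C(x)=\max_k\big(2\langle x,\mu_k\rangle-\|\mu_k\|^2\big)=\|x\|^2-\min_k\|x-\mu_k\|^2.$$
For $C\in\mathbb B^K$ this function is convex and $2$-Lipschitz. Minimizing $W(C)$ is the same as maximizing $\mathcal Dg_C$.

### 2.3 Related Work

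**Comparison to [1].** The algorithm of [1] averages the two groups' centers after each iteration, so both groups estimate the same quantity. Ours assigns them different parts of the objective. Their evaluation uses one planar dataset and $\epsilon=7$, whereas our statements are minimax bounds.

**Non-Hybrid K-means.** Without privacy, the minimax excess cost with $t$ samples has order $t^{-1/2}$ [6, 7]. Work in the LM usually allows a multiplicative error as well. Stemmer [8] proved an additive lower bound of order $n^{-1/2}$ per user. Chang et al. [9] nearly match it for every fixed approximation ratio above one (see also [10]). We know of no earlier lower bound with a larger exponent in $n$. At ratio exactly one, we show that $n^{-1/2}$ is unattainable for $d\ge4$.

**Other Works in Hybrid Trust Models.** Beimel et al. [3] separate the hybrid model from both of its components, using tasks built from parities, thresholds and coordinate selection. They also show that it gives no significant gain for simple hypothesis testing. Scott et al. [11] use server-side data to initialize private federated $K$-means. Neither work gives minimax rates for hybrid clustering.

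**Sources of Techniques.** Noisy grids and hierarchies are standard in private clustering [9, 12], and our correction term is a control variate. Optimal Voronoi boundaries are known to carry no mass [13], and quantitative margin conditions are *assumed* in work on fast rates [14]. Lemma 3.3 is a related statement that always holds. Our information bound follows the approach of [15], and uses the product form of interactive transcripts as in [16]. Inequality (5) is a form of the classical smoothing estimate for the Radon transform [17]. The exponent $3/(2d)$ also appears in the approximation of zonoids [18].

## 3 DP Algorithms

This section builds a local summary of the data, and then gives the two baselines and the hybrid algorithm.

Let $\mathcal N$ be the set of $K$-tuples from a $1/n$-net of $\mathbb B$, with $|\mathcal N|=n^{O(1)}$. Some $C^\circ\in\mathcal N$ has $\mathrm{ex}(C^\circ)\le4/n$. Fix a mesh width $h=2^{-J}\in[1/(2n),1]$.

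### 3.1 Local Grid Reports

For $0\le j\le J$, let $\mathcal G_j=2^{-j}\mathbb Z^d\cap[-1,1]^d$. Round each coordinate of $x$ to one of its two neighboring grid values, independently and without bias. Let $a_j(x)\in\mathbb R^{\mathcal G_j}$ be the probability vector of the result, and put
$$I_jf(x)=\sum_{v\in\mathcal G_j}a_j(x)_v\,f(v),\qquad I_{-1}f=0.$$
Thus $I_jf$ is the multilinear interpolant of $f$ on $\mathcal G_j$.

**Definition 3.1.** Each LM user reports $\tilde a_{i,j}=a_j(x_i)+Y_{i,j}$ for $0\le j\le J$. The noise coordinates are independent Laplace variables of scale $2(J+1)/\epsilon$. Let $\beta_j^C$ be the restriction of $g_C-I_{j-1}g_C$ to $\mathcal G_j$, and set
$$\tilde F(C)=\frac1{|L|}\sum_{i\in L}\sum_{j=0}^J\langle\beta_j^C,\tilde a_{i,j}\rangle.$$

The vector $(a_j(x))_j$ has $\ell_1$-sensitivity at most $2(J+1)$, so (P1) holds.

**Lemma 3.2.** With probability at least $1-1/n$,
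$$\max_{C\in\mathcal N}|\tilde F(C)-\mathcal DI_Jg_C|\lesssim U(h):=\frac{\max\{1,h^{(3-d)/2}\}}{\sqrt N}\log^2n.$$

*Proof.* See Appendix A.

Up to dimension three, a finer grid costs only logarithms. Above it, the cost is polynomial. We next control the rounding error $\xi_C=I_Jg_C-g_C$.

**Lemma 3.3.** Let $Z$ be uniform on $\{-h,h\}^d$, and let $C-Z$ be $C$ with every center translated by $-Z$. For every $\mathcal D$ and every $C\in\mathbb B^K$, we have $0\le\xi_C\le2\sqrt d\,h$ and
$$\mathcal D\xi_C+\mathbb E_Z\,\mathrm{ex}(C-Z)\le\mathrm{ex}(C)+dh^2.$$

*Proof.* Write $I_Jg_C(x)=\mathbb E\,g_C(x+Z_x)$, where $Z_x$ has independent mean-zero coordinates in $[-h,h]$. Convexity and the Lipschitz bound give the first claim.

Now round each coordinate of $Z_x$ to $\pm h$, independently and without bias. The result has the law of $Z$, whatever $x$ is. By Jensen's inequality,
$$I_Jg_C(x)\le\mathbb E_Z\,g_C(x+Z)=\|x\|^2+dh^2-\mathbb E_Z\min_k\|x-(\mu_k-Z)\|^2.$$
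Subtract $g_C(x)$ and integrate to get $\mathcal D\xi_C\le dh^2+W(C)-\mathbb E_ZW(C-Z)$. ∎

In other words, if much mass lay near the cluster boundaries, a random translation would improve the centers. Near the optimum, $\xi_C$ therefore has variance $O(h^3)$, although its range has order $h$.

### 3.2 Baseline Non-hybrid DP Algorithms

The TCM-Only algorithm runs the exponential mechanism on $\mathcal N$ with score $\frac1t\sum_{i\in T}g_C(x_i)$. The local algorithm finds a maximizer $\hat C$ of $\tilde F$ on $\mathcal N$. It outputs $\hat C-Z$ for a fresh $Z$, projected onto $\mathbb B^K$.

**Lemma 3.4.** The TCM-Only algorithm has expected excess cost $O\big((t^{-1/2}+(t\epsilon)^{-1})\log n\big)$. The local algorithm has expected excess cost $O(U(h)+h^2)$.

*Proof.* See Appendix A.

The local algorithm uses only the reports of $L$, so it counts both as a Full-LM protocol and as a hybrid protocol.

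### 3.3 Hybrid DP Algorithm

**Definition 3.5.** The hybrid algorithm runs the exponential mechanism on $\mathcal N$ with score
$$S(C)=\tilde F(C)-\frac1t\sum_{i\in T}\xi_C(x_i).$$

By Lemma 3.3, this score has sensitivity at most $2\sqrt d\,h/t$ in the TCM data. Calibrating to that value gives (P2).

**Theorem 3.6.** For every $\mathcal D$, the hybrid algorithm has expected excess cost
$$O\left(U(h)+\Big(\frac{h^{3/2}}{\sqrt t}+\frac h{t\epsilon}\Big)\log n\right).$$

*Proof.* See Appendix A.

The three terms are the LM group's error, the TCM group's sampling error, and the TCM group's privacy error. Refining the grid moves work from the TCM group to the LM group.

## 4 Lower Bound

We start from a distribution with many optimal solutions, and perturb it near the boundary of a randomly chosen one. The curator has too few samples to notice the change. The LM users could detect it if they knew where it was, but there are too many places to look.

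Write $x=(z,y)\in\mathbb R\times\mathbb R^{d-1}$. For $\theta=(v,b)\in\mathbb R^{d-1}\times\mathbb R$, put $\ell_\theta(y)=\langle v,y\rangle+b$. When $d=1$, the variables $y,v$ are absent and a cube in $\mathbb R^0$ has volume one.

**Lemma 4.1.** There are a distribution $\mathcal D_0$ on $\mathbb B$, constants $\kappa,\tau,\theta_0>0$, and a cube $Q\subset\mathbb R^{d-1}$, all depending only on $K$ and $d$, with the following properties.

1. On $\Omega=[-\tau,\tau]\times Q$, the measure $\mathcal D_0$ is at least $\kappa$ times Lebesgue measure.
2. For every $\theta\in\Theta=[-\theta_0,\theta_0]^d$, we have $|\ell_\theta|\le\tau/2$ on $Q$.
3. For every $\theta\in\Theta$, there is an optimal solution $C_\theta\in\mathbb B^K$ for $\mathcal D_0$ such that, on $\Omega$, $g_{C_\theta}$ is an affine function plus $\lambda_\theta|z-\ell_\theta(y)|$, with $\lambda_\theta\ge\kappa$.

*Proof.* See Appendix B.

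Rotational symmetry would supply only a $(d-1)$-parameter family of optimal hyperplanes. Matching Theorem 3.6 takes all $d$ parameters.

Let $\varphi$ be the $d$-th derivative of a smooth function that is supported in $(-1,1)$ and equals $s^d/d!$ near zero. Then $\varphi(0)=1$. Put $\psi=\varphi''$. For $0<h\le\tau/2$ and $0<\eta\le\kappa/\|\psi\|_\infty$, define
$$\Delta_\theta(z,y)=\eta\,\psi\Big(\frac{z-\ell_\theta(y)}h\Big)\mathbf 1_Q(y),\qquad \mathcal D_\theta=\mathcal D_0+\Delta_\theta\,dx.$$
The function $\Delta_\theta$ is supported in $\Omega$ and integrates to zero, so $\mathcal D_\theta$ is a distribution on $\mathbb B$. Let $\theta$ be uniform on $\Theta$.

**Lemma 4.2.** There is a constant $h_0\in(0,\tau/2]$ such that, for $h\le h_0$, every fixed $C\in\mathbb B^K$ has excess cost at least $G:=\kappa|Q|\eta h^2$ under $\mathcal D_\theta$ with probability at least $3/4$ over $\theta$.

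**Lemma 4.3.** For any hybrid protocol, let $M_\theta$ and $M_\circ$ be the laws of its output under $\mathcal D_\theta$ and under the unperturbed $\mathcal D_0$. Then
$$\mathbb E_\theta\,\mathrm{TV}(M_\circ,M_\theta)\lesssim\eta\sqrt{Nh^{d+1}}+\eta\min\{\sqrt{th},\,t\epsilon h\}.$$
The first term is absent for TCM-Only protocols, and the second for Full-LM protocols.

*Proofs.* See Appendix C.

**Theorem 4.4.** For every $h\in(0,1]$,
$$\mathcal E_H\gtrsim\min\Big\{h^2,\ \frac{h^{(3-d)/2}}{\sqrt N},\ \frac{h^{3/2}}{\sqrt t}+\frac h{t\epsilon}\Big\}.$$
The same bound holds for $\mathcal E_T$ without the second entry, and for $\mathcal E_F$ without the third.

*Proof.* Replacing $h$ by $\min\{h,h_0\}$ changes only constants, so assume $h\le h_0$. Choose $\eta$ so that $\eta h^2$ is a sufficiently small constant times the stated minimum. The first entry makes $\eta$ admissible. The other entries make the average distance in Lemma 4.3 at most $1/2$.

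An output drawn from $M_\circ$ is independent of $\theta$. By Lemma 4.2, it has excess cost at least $G$ under $\mathcal D_\theta$ with probability at least $3/4$. An output drawn from $M_\theta$ therefore does so with probability at least $1/4$. Hence some $\mathcal D_\theta$ forces expected excess cost at least $G/4$. ∎

The term $h^{3/2}/\sqrt t$ is obtained without (P2). For fixed $\epsilon$, deleting $h/(t\epsilon)$ changes the minimum by only a constant factor. In that case the bound holds even if the TCM data are public.

## 5 Utility Over Both Baselines

Optimizing the mesh width makes the upper and lower bounds meet. Define
$$\rho_T=\frac1{\sqrt t}+\frac1{t\epsilon},\qquad \rho_F=\max\{N^{-1/2},N^{-2/(d+1)}\}.$$
For $d\le3$, let $\rho_H=\min\{\rho_T,\rho_F\}$. For $d\ge4$, let $\rho_H=\min\{\rho_T,\rho_F,\rho_*\}$, where
$$\rho_*=\frac1{\sqrt t}\Big(\frac tN\Big)^{\frac3{2d}}+\frac1{t\epsilon}\Big(\frac{t^2\epsilon^2}N\Big)^{\frac1{d-1}}.$$

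**Theorem 5.1.** Under the assumptions of Section 2.2, for each $X\in\{T,F,H\}$,
$$\rho_X\lesssim\mathcal E_X\lesssim\rho_X\log^2n.$$
Non-interactive protocols attain the upper bounds.

**Corollary 5.2.** Under the same assumptions:

1. If $d\le3$, then $R\lesssim\log^2n$.
2. If $d\ge4$, then $R\lesssim N^{3(d-3)/(2d(d+1))}\log^2n$.
3. Fix $d\ge4$, $\epsilon$ and $\alpha\in(0,1)$, and let $t=\lceil n^\alpha\rceil$. Then $R$ is within a factor $O_\epsilon(\log^2n)$ of $n^{\gamma}$, where
$$\gamma=\max\left\{0,\ \min\Big\{\frac{3(1-\alpha)}{2d},\ \frac{d-3}{2d}\Big(\alpha-\frac1{d+1}\Big)\Big\}\right\}.$$

*Proofs.* See Appendix D.

For $d\ge4$ and fixed $\epsilon$, the gain is thus polynomial exactly when $1/(d+1)<\alpha<1$. It peaks at $\alpha=4/(d+1)$, where the two baselines tie and the exponent in part 2 is attained. That exponent is largest at $d=6$ and $d=7$.

| $d$ | Best $t$ | Either baseline | Hybrid | Gain |
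|---|---|---|---|---|
| 4 | $n^{4/5}$ | $n^{-2/5}$ | $n^{-19/40}$ | $n^{3/40}$ |
| 5 | $n^{2/3}$ | $n^{-1/3}$ | $n^{-13/30}$ | $n^{1/10}$ |
| 6 | $n^{4/7}$ | $n^{-2/7}$ | $n^{-11/28}$ | $n^{3/28}$ |
| 7 | $n^{1/2}$ | $n^{-1/4}$ | $n^{-5/14}$ | $n^{3/28}$ |
| 8 | $n^{4/9}$ | $n^{-2/9}$ | $n^{-47/144}$ | $n^{5/48}$ |

*Table 1. Minimax excess cost and gain for fixed $\epsilon$, up to logarithms.*

**Empirical Cost.** The objective in [1] is the within-cluster sum of squares of the $n$ data points. Divided by $n$, it differs from $W$ by $O(\sqrt{\log n/n})$ in expected supremum norm on $\mathbb B^K$, by Hoeffding's inequality over $\mathcal N$. All three rates in the setting of part 3 are polynomially larger than this. Part 3 and Table 1 therefore also hold for that objective.

## 6 Conclusions

For $K$-means in a fixed dimension, matching the better baseline is minimax optimal up to logarithms when $d\le3$. From dimension four onward, the hybrid model can beat both baselines by a polynomial factor, and interaction improves on our protocols by at most logarithms.

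We have not closed the logarithmic gap or determined the dependence on $K$ and $d$. Our algorithms search a set of size $n^{O(Kd)}$, so a practical version remains to be found. Approximate DP and groups with different distributions are not covered.

## A Upper Bound Proofs

Put $\Lambda=\ln(4n|\mathcal N|)\lesssim\log n$. Excess costs in $\mathbb B^K$ are at most $4$. Failure events of probability $O(1/n)$ therefore contribute $O(1/n)$, which every stated bound absorbs.

**Proof of Lemma 3.2.** The function $I_{j-1}f$ is multilinear on each cell of $\mathcal G_j$, so $I_jI_{j-1}=I_{j-1}$. Hence
$$\sum_j\langle\beta_j^C,a_j(x)\rangle=\sum_j(I_jg_C-I_{j-1}g_C)(x)=I_Jg_C(x).$$
So $\tilde F(C)$ is a sample mean of the bounded function $I_Jg_C$, plus noise. Since $|L|\ge n/2$, the sample mean has error $O(\sqrt{\Lambda/n})$ except with probability $2e^{-\Lambda}$.

We have $|\beta_j^C(v)|\lesssim2^{-j}$, by boundedness for $j=0$ and by the Lipschitz property for $j\ge1$. Suppose that $j\ge1$ and that a closed cell of $\mathcal G_{j-1}$ containing $v$ meets no bisector of two distinct centers. Then $g_C$ is affine on that cell, and $\beta_j^C(v)=0$. There are at most $K^2$ bisectors, and each meets $O(2^{j(d-1)})$ cells. Therefore
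$$\sum_j\|\beta_j^C\|_2^2\lesssim\sum_{j=0}^J2^{j(d-3)}\le(J+1)\max\{1,h^{3-d}\}.$$

The noise is a weighted sum of independent standard Laplace variables. Its weight vector $w$ satisfies
$$\|w\|_2\lesssim(J+1)^{3/2}\max\{1,h^{(3-d)/2}\}/\sqrt N.$$
Each weight occurs $|L|$ times, so $\|w\|_\infty\le\|w\|_2/\sqrt{|L|}$. By Bernstein's inequality for subexponential variables, the noise is $O(\|w\|_2\sqrt\Lambda+\|w\|_\infty\Lambda)=O(\|w\|_2\sqrt\Lambda)$ except with probability $2e^{-\Lambda}$. Use $J+1\lesssim\log n$ and take a union bound over $\mathcal N$. ∎

**Proof of Lemma 3.4.** The TCM-Only score has sensitivity $O(1/t)$. With probability $1-O(1/n)$, it is within $O(\sqrt{\Lambda/t})$ of $\mathcal Dg_C$ on all of $\mathcal N$, and the exponential mechanism loses $O(\Lambda/(t\epsilon))$. Comparing with $C^\circ$ gives the first claim.

For the second, note that $\mathcal DI_Jg_C$ equals a constant minus $(\mathrm{ex}(C)-\mathcal D\xi_C)$. On the event of Lemma 3.2,
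$$\mathrm{ex}(\hat C)-\mathcal D\xi_{\hat C}\le\mathrm{ex}(C^\circ)-\mathcal D\xi_{C^\circ}+O(U(h))\le4/n+O(U(h)).$$
Lemma 3.3 now gives $\mathbb E_Z\,\mathrm{ex}(\hat C-Z)\le dh^2+O(U(h))$. ∎

**Proof of Theorem 3.6.** Let $b=2\sqrt d\,h$. Lemma 3.3 gives
$$\mathrm{Var}(\xi_C)\le b\,\mathcal D\xi_C\le b(\mathrm{ex}(C)+dh^2).$$
By Bernstein's inequality, with probability at least $1-1/n$, every $C\in\mathcal N$ satisfies
$$\Big|\frac1t\sum_{i\in T}\xi_C(x_i)-\mathcal D\xi_C\Big|\le\sqrt{\frac{2b(\mathrm{ex}(C)+dh^2)\Lambda}t}+\frac{b\Lambda}t\le\frac{\mathrm{ex}(C)}2+O\Big(\sqrt{\frac{h^3\Lambda}t}+\frac{h\Lambda}t\Big).$$
Let $E$ be the expression inside $O(\cdot)$ in the theorem. Together with Lemma 3.2, we get $|S(C)-\mathcal Dg_C|\le\mathrm{ex}(C)/2+O(E)$ on $\mathcal N$. With probability at least $1-1/n$, the output $\hat C$ also satisfies $S(\hat C)\ge S(C^\circ)-O(E)$. Then
$$\mathrm{ex}(\hat C)-\mathrm{ex}(C^\circ)=\mathcal Dg_{C^\circ}-\mathcal Dg_{\hat C}\le\tfrac12\mathrm{ex}(\hat C)+\tfrac12\mathrm{ex}(C^\circ)+O(E).$$
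Rearranging gives $\mathrm{ex}(\hat C)\le12/n+O(E)$. ∎

## B Proof of Lemma 4.1

We first treat $K=2$, ignoring the unit ball. The aim is a bounded distribution with $\mathbb E|z-\ell_\theta(y)|=\sqrt{1+\|\theta\|^2}$ for all small $\theta$. A scaled Student distribution with two degrees of freedom satisfies this identity, but it has infinite variance.

**Step 1: Matching moments.** Let $\sigma$ be the uniform distribution on $Q_0=[-\sqrt3,\sqrt3]^{d-1}$. On $Q_0$ we have $|\ell_\theta|\le\sqrt{3d}\,\|\theta\|$. We claim that there are even polynomials $w_k$, with $w_1=1$ and $|w_k|\le M^k$ on $Q_0$ for some $M=M(d)$, such that
$$\int w_k\,\ell_\theta^{2k}\,d\sigma=\|\theta\|^{2k}\quad\text{for all }\theta\text{ and all }k\ge1.\tag{1}$$

The choice $w_1=1$ works because $\sigma$ has mean zero and identity covariance. For general $k$, compare the coefficients of $v^\beta b^{2k-|\beta|}$. This shows that (1) prescribes moments $\int w_ky^\beta d\sigma=m_\beta$ for $|\beta|\le2k$. Here $0\le m_\beta\le d^k$, and $m_\beta=0$ unless every entry of $\beta$ is even.

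Let $\mathsf m$ be the linear functional $y^\beta\mapsto m_\beta$, and let $P_\beta$ be the orthonormal product Legendre polynomials for $\sigma$. Then
$$w_k=\sum_{|\beta|\le2k}\mathsf m(P_\beta)P_\beta$$
has the prescribed moments. Only even $P_\beta$ contribute. By the three-term recurrence, the absolute coefficients of $P_\beta$ sum to $e^{O(|\beta|)}$. The sum has at most $(2k+1)^{d-1}$ terms, so $|w_k|\le M^k$ for a suitable $M$.

Now set
$$\Phi(s,y)=\sum_{k\ge1}\binom{1/2}{k}w_k(y)s^{2k},\qquad p=\tfrac12\partial_s^2\Phi=\tfrac12+O(s^2).$$
Fix $s_0\in(0,1/4]$ with $Ms_0^2<1$ such that $1/4\le p\le1$ on $[-s_0,s_0]\times Q_0$. By (1),
$$\int\Phi(\ell_\theta(y),y)\,d\sigma=\sqrt{1+\|\theta\|^2}-1\qquad\text{for }\|\theta\|\le s_0/\sqrt{3d}.\tag{2}$$

**Step 2: The distribution.** For $0<\tau\le s_0$, let $\nu$ be the measure $p(z,y)\,dz\,d\sigma(y)$ on $[-\tau,\tau]\times Q_0$. Its mass is at most $2\tau$. Form a probability distribution $P$ by splitting the remaining mass equally between $\pm ae_1$, where $a\in[1,2]$ is chosen so that $\mathbb E_P|z|=1$. Then $P$ has mean zero and is supported in the ball of radius $2\sqrt d$. Also, $a\to1$ as $\tau\to0$.

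Define
$$\Phi_\tau(s,y)=\int_{-\tau}^{\tau}(|z-s|-|z|)\,p(z,y)\,dz.$$
Since $p$ is even in $z$, both $\Phi_\tau$ and $\partial_s\Phi_\tau$ vanish at $s=0$. Moreover $\partial_s^2\Phi_\tau=2p\,\mathbf 1_{|s|<\tau}$. Thus $\Phi_\tau=\Phi$ for $|s|\le\tau$, and $\Phi_\tau\le\Phi$ for $|s|\le s_0$.

When $|b|\le1$, the two atoms together contribute the same amount to $\mathbb E_P|z-\ell_\theta(y)|$ as to $\mathbb E_P|z|$. So for $\|\theta\|\le s_0/\sqrt{3d}$, (2) gives
$$\mathbb E_P|z-\ell_\theta(y)|=1+\int\Phi_\tau(\ell_\theta(y),y)\,d\sigma\le\sqrt{1+\|\theta\|^2},\tag{3}$$
with equality when $\|\theta\|\le\tau/\sqrt{3d}$.

**Step 3: Global optimality.** Write a pair of centers as $x_0\pm\lambda u$, with $\|u\|=1$ and $\lambda\ge0$. Then
$$g_C(x)=2\langle x,x_0\rangle-\|x_0\|^2-\lambda^2+2\lambda|\langle u,x-x_0\rangle|.\tag{4}$$
Put $s=\langle u,x_0\rangle$. Since $P$ has mean zero,
$$Pg_C\le\Gamma(u,s):=\big(\mathbb E_P|\langle u,x\rangle-s|\big)^2-s^2,$$
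with equality when $x_0=su$ and $\lambda=\mathbb E_P|\langle u,x\rangle-s|$. We show that $\max\Gamma=1$ for small $\tau$ by considering three regions.

- Let $(u,s)=\pm((1,-v),b)/\sqrt{1+\|v\|^2}$ with $\|\theta\|<s_0/\sqrt{3d}$. Then (3) gives $\Gamma\le1$, with equality for $\|\theta\|\le\tau/\sqrt{3d}$. These pairs form an open neighborhood of $(\pm e_1,0)$ that does not depend on $\tau$.
- If $|s|>2\sqrt d$, then $\Gamma=0$.
- The remaining set is compact. As $\tau\to0$, $\Gamma$ converges uniformly on it to $(u_1^2-s^2)_+$, whose maximum there is below $1$.

Fix $\tau<s_0$ small enough. Every $\theta$ with $\|\theta\|\le\tau/\sqrt{3d}$ then gives an optimal pair, with $\lambda=\sqrt{1+s^2}$. By (4), its function $g_C$ is affine plus $|z-\ell_\theta(y)|$ times $2\lambda/\sqrt{1+\|v\|^2}\ge1$.

**Step 4: Scaling and general $K$.** Shrink $P$ so that its support and all these pairs lie within distance $\zeta=1/(6K)$ of the origin. Let $V\le\zeta^2$ be the optimal $2$-means cost of the shrunken copy. Let $\mathcal D_0$ give weight $1/(K-1)$ to this copy and to each atom $(k/K)e_1$, for $1\le k\le K-2$. An optimal pair together with these atoms has cost at most $V/(K-1)$.

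Consider any $K$-tuple with cost at most $V/(K-1)$. It has a center within $\zeta$ of each added atom. These $K-2$ centers are distinct, and are at distance at least $4\zeta$ from the copy's support. It also has a center within $\zeta$ of some point of that support, and hence within $3\zeta$ of all of it. The copy is therefore served only by the other two centers, so the cost is at least $V/(K-1)$.

Our tuples are thus optimal, and on the copy their functions $g_C$ are those of the pairs. Scaling preserves $v$ and multiplies $b$ and the coefficient of $|z-\ell_\theta(y)|$ by a constant. Take $\Omega$ to be the scaled box, rename its half-width $\tau$, and choose $\kappa$ and $\theta_0$ small enough. ∎

## C Lower Bound Proofs

**Proof of Lemma 4.2.** Since $C_\theta$ is optimal for $\mathcal D_0$, the excess cost of $C$ under $\mathcal D_\theta$ is at least
$$\mathcal D_\theta(g_{C_\theta}-g_C)\ge\int g_{C_\theta}\Delta_\theta-\int g_C\Delta_\theta.$$
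For fixed $y$, the second derivative of $g_C(\cdot,y)$ is a nonnegative measure $\nu_y$ of mass at most $4$. Integrating by parts twice gives
$$\int g_C\Delta_\theta=\eta h^2\int_Q\int\varphi\Big(\frac{z-\ell_\theta(y)}h\Big)\nu_y(dz)\,dy.$$
For $C_\theta$, the restriction of $\nu_y$ to $(-\tau,\tau)$ is an atom of mass $2\lambda_\theta$ at $\ell_\theta(y)$. Hence $\int g_{C_\theta}\Delta_\theta\ge2G$. For fixed $C$, averaging over $b$ gives
$$\mathbb E_\theta\Big|\int g_C\Delta_\theta\Big|\le4\eta h^2|Q|\,\frac{h\|\varphi\|_1}{2\theta_0}=\frac{2h\|\varphi\|_1}{\kappa\theta_0}\,G.$$
This is at most $G/4$ when $h_0$ is small enough. Markov's inequality finishes the proof. ∎

**Proof of Lemma 4.3.** We first show that every $f\in L^2$ supported in $\Omega$ satisfies
$$\mathbb E_\theta\Big(\int f\Delta_\theta\Big)^2\lesssim\eta^2h^{d+1}\|f\|_2^2.\tag{5}$$
For all $(v,b)\in\mathbb R^d$, set
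$$H(v,b)=\int f(z,y)\,\psi\Big(\frac{z-\langle v,y\rangle-b}h\Big)dz\,dy.$$
Its Fourier transform in $b$, at frequency $\omega$, is $h\,\hat\psi(-h\omega)\hat f(\omega,-\omega v)$. Plancherel's theorem and the substitution $\omega'=-\omega v$ give
$$\int H^2\,dv\,db\asymp h^2\int\frac{|\hat\psi(-h\omega)|^2}{|\omega|^{d-1}}\,|\hat f(\omega,\omega')|^2\,d\omega\,d\omega'.$$
The function $\hat\psi$ is bounded and is $O(|s|^{d+2})$ near zero, so $|\hat\psi(s)|^2\lesssim|s|^{d-1}$ everywhere. The integral is therefore $O(h^{d+1}\|f\|_2^2)$, which proves (5).

We now switch the data from $\mathcal D_0$ to $\mathcal D_\theta$, one group at a time.

*Switching the LM group.* Let $\Pi$ be the law of the transcript when all users sample from $\mathcal D_0$. Let $\Pi'_\theta$ be its law when only the LM users are switched. For $\Pi$-almost every $\pi$, define
$$f_{i,\pi}(x)=\frac{q_i(\pi\mid x)}{\mathcal D_0\,q_i(\pi\mid\cdot)},\qquad r_i=\mathcal D_\theta f_{i,\pi}=1+\int(f_{i,\pi}-1)\Delta_\theta.$$
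By (P1), both quantities lie in $[e^{-\epsilon},e^\epsilon]$, and switching LM users preserves null sets. The product form of the transcript gives $d\Pi'_\theta/d\Pi=\prod_ir_i$. Each $r_i$ is itself the likelihood ratio for switching user $i$ alone, so $\mathbb E_\Pi r_i=1$.

Since $-\ln r\le-(r-1)+(r-1)^2$ for $r\ge1/e$,
$$\mathrm{KL}(\Pi\,\|\,\Pi'_\theta)=\sum_{i\in L}\mathbb E_\Pi[-\ln r_i]\le\sum_{i\in L}\mathbb E_\Pi\Big(\int(f_{i,\pi}-1)\Delta_\theta\Big)^2.$$
Neither $\Pi$ nor $f_{i,\pi}$ depends on $\theta$. We may therefore apply (5) to $(f_{i,\pi}-1)\mathbf 1_\Omega$, which is bounded by $2\epsilon$. The average divergence is $O(N\eta^2h^{d+1})$. Pinsker's and Jensen's inequalities give the first term of the lemma.

*Switching the TCM group.* Since $\Delta_\theta$ is supported on a subset of $\Omega$ of volume $O(h)$,
$$\chi^2(\mathcal D_\theta\|\mathcal D_0)\le\|\Delta_\theta\|_2^2/\kappa\lesssim\eta^2h,\qquad \mathrm{TV}(\mathcal D_\theta,\mathcal D_0)\lesssim\eta h.$$
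By the first bound, Pinsker's inequality and data processing, switching all $t$ users moves the output law by $O(\eta\sqrt{th})$.

Alternatively, switch them one at a time. By (P2), the probability of an output event varies by at most $e^\epsilon-1\le2\epsilon$ as a function of one user's point. Each switch thus changes it by $O(\epsilon\eta h)$, for a total of $O(t\epsilon\eta h)$.

The triangle inequality combines the two groups. A non-hybrid protocol needs only one of the two switches. ∎

## D Proofs of Theorem 5.1 and Corollary 5.2

**Proof of Theorem 5.1.** Rounding $h$ down to a power of two changes only constants, so the upper bounds apply to every $h\in[1/n,1]$. All lower bounds below come from Theorem 4.4.

For $\mathcal E_T$, use Lemma 3.4 and the lower bound at $h=1$. For $\mathcal E_F$ with $d\ge4$, use Lemma 3.4 and the lower bound, both at $h=N^{-1/(d+1)}$. For $\mathcal E_F$ and $\mathcal E_H$ with $d\le3$, use Lemma 3.4 at $h=N^{-1/4}$ and the lower bound at $h=1$.

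It remains to treat $\mathcal E_H$ for $d\ge4$. On $(0,\infty)$, define
$$A(h)=\frac{h^{(3-d)/2}}{\sqrt N},\qquad B(h)=\min\Big\{h^2,\ \max\Big\{\frac{h^{3/2}}{\sqrt t},\frac h{t\epsilon}\Big\}\Big\}.$$
Lemma 3.4 and Theorems 3.6 and 4.4 show that, for $h\in[1/n,1]$,
$$\min\{A(h),B(h)\}\lesssim\mathcal E_H\lesssim\min\{\rho_T,\ A(h)+B(h)\}\log^2n.\tag{6}$$
The function $A$ decreases and $B$ increases, and they cross at a unique point $h_*$. Now $A$ meets $h^2$, $h^{3/2}/\sqrt t$ and $h/(t\epsilon)$ at
$$N^{-1/(d+1)},\qquad(t/N)^{1/d},\qquad(t^2\epsilon^2/N)^{1/(d-1)},$$
respectively. Its values there are $\rho_F$ and the two terms of $\rho_*$. Hence $A(h_*)\asymp\min\{\rho_F,\rho_*\}$ and $h_*\ge N^{-1/(d+1)}\ge1/n$. Note also that $B(1)\asymp\rho_T$.

If $h_*\le1$, then $A(h_*)\le B(1)$, so $\rho_H\asymp A(h_*)$. Apply (6) at $h_*$. If $h_*>1$, then $A(1)\ge A(h_*)\ge B(1)$, so $\rho_H\asymp\rho_T$. Apply (6) at $h=1$. ∎

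**Proof of Corollary 5.2.** By Theorem 5.1, $R$ is within a factor $O(\log^2n)$ of $\min\{\rho_T,\rho_F\}/\rho_H$. This gives part 1.

For part 2, put $a=\sqrt{N/t}$, $b=\sqrt N/(t\epsilon)$, $m=\max\{a,b\}$ and $f=N^{(d-3)/(2(d+1))}\ge1$. Then
$$\sqrt N\rho_T=a+b,\qquad\sqrt N\rho_F=f,\qquad\sqrt N\rho_*=a^{\frac{d-3}d}+b^{\frac{d-3}{d-1}}.$$
If $m\le1$, then $\rho_*\ge\rho_T$ and the ratio equals $1$. Otherwise $\sqrt N\rho_*\ge m^{1-3/d}$, and
$$\frac{\min\{\rho_T,\rho_F\}}{\rho_*}\le\frac{2\min\{m,f\}}{m^{1-3/d}}\le2f^{3/d}.$$

For part 3, we have $\rho_T\asymp n^{-\alpha/2}$ and $\rho_F\asymp n^{-2/(d+1)}$, with constants now depending on $\epsilon$. At $\alpha=1/(d+1)$, both terms of $\rho_*$ have the order of $\rho_F$. Their exponents decrease in $\alpha$, with slopes $-(d-3)/(2d)$ and $-(d-3)/(d-1)$. For smaller $\alpha$ we therefore have $\rho_*\gtrsim\rho_F$. For larger $\alpha$ the first term dominates, so $\rho_*\asymp n^{-\alpha/2-3(1-\alpha)/(2d)}$. Dividing $\rho_T$ and $\rho_F$ by this quantity gives the two expressions in $\gamma$. ∎
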